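# Bounded Regret for Structural Causal Bandits with Unobserved Confounders: A Dichotomy and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structural causal bandit, an agent knows a causal graph and learns by experiment which intervention maximizes a reward. Wei, Elahi, Ghasemi and Kocaoglu proved a regret lower bound of the form $C\ln T$ for this problem and treated the case $C=0$ as exceptional. We ask on which graphs it is exceptional. We first show that almost every instance either has $C>0$ or can be learned with bounded regret. The second case occurs exactly when passive observation proves that every intervention is harmful. We then give graphical conditions for such instances to have positive measure for some finite domains. The conditions do not require identifiability, and they are exact on trees with arbitrary confounding. Our main result is that no effective criterion covers all graphs. Whether a causal graph admits bounded regret is undecidable, even with one unobserved confounder and bounded depth.

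## 1 Introduction

An agent that learns by trial and error usually has to keep trying actions that it believes to be inferior. In a classical multi-armed bandit, this costs regret of order $\ln T$ over $T$ rounds. The cost can be bounded if samples from the best action also rule out its competitors.

Causal bandits [7] are a natural place to look for this effect, because the causal graph ties the actions together. Lee and Bareinboim [9] characterized the possibly optimal minimal intervention sets (POMISs) of a graph with confounders. Wei et al. [19] parameterized the distributions of these actions by canonical structural causal models (SCMs) [20]. They derived a lower bound $C\ln T$ of the Graves–Lai type [6]. Their Remark 1 observes that $C$ vanishes when the optimal action leaves no ambiguity, and suggests that this almost never happens. We ask: **which causal graphs allow bounded regret on a set of instances of positive measure?**

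The closest earlier results are sufficient conditions. Lattimore and Munos [8], extending [1], obtain bounded regret in structured bandits when an approximate value of the best arm's mean determines the best arm. Nair et al. [14] obtain it in causal bandits when the distribution of the reward's parents is known for every action. Maiti et al. [11] obtain it when doing nothing is optimal, for atomic interventions and without latent variables. With confounders, observation generally gives only bounds on causal effects [2, 12].

Several neighboring questions have effective graphical answers. These include identifiability [16, 18], possible optimality [9] and, for a large class of graphs, the linearity of sharp bounds [3]. Ours does not. Our contributions are as follows.

- We prove a dichotomy on every graph. Almost every instance either forces logarithmic regret or is *self-certifying*, and a single policy has bounded regret on almost every self-certifying instance.
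- We give necessary conditions and a sufficient condition for a graph to have self-certifying instances. They coincide on trees.
- We prove that the general question is undecidable, by encoding Diophantine equations in the domain sizes of the observed variables.

## 2 Problem Statement and Background

We use the model class of [19]. Bold letters denote sets of variables and their values, and $\Omega(\mathbf X)$ is the domain of $\mathbf X$.

### 2.1 Canonical Structural Causal Model

A causal graph $\mathcal G$ has variables $\mathbf V$, acyclic directed edges and bidirected edges. Its *c-components* are the connected components of the bidirected part.

**Assumption 1.** *Every domain is finite and has at least two elements. The reward $Y\in\mathbf V$ takes values in $\{0,1\}$, and every variable is an ancestor of $Y$.*

A *response* of $V$ is a function $\Omega(\mathsf{Pa}(V))\to\Omega(V)$. An *instance* $p=(p_{\mathbf C})$ gives each c-component $\mathbf C$ an arbitrary distribution over the tuples of responses of its members. Different c-components are independent. This is the parameterization in [19, Def. 2]. It depends on the bidirected edges only through the c-components, so we take each c-component to be a clique.

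Any SCM with one exogenous variable per c-component defines an instance, and we often specify instances this way. The instances form a product of simplices $\Theta$, which we equip with Lebesgue measure.

The *inputs* of $\mathbf C$ are its parents outside $\mathbf C$. An *isolated run* of $\mathbf C$ fixes the inputs at arbitrary values and evaluates the responses of $\mathbf C$. The *c-factor* of $\mathbf C$ is the distribution of the result, as a function of the inputs. It is linear in $p_{\mathbf C}$. We write $p\sim q$ if all c-factors agree. The observational distribution is the product of the c-factors, and it determines them when it is strictly positive [18].

### 2.2 Causal Bandit Problem with Confounders

An intervention $\mathbf s$ fixes the values of a set $\mathbf S\subseteq\mathbf V\setminus\{Y\}$. It has distribution $P^p_{\mathbf s}$ and mean reward $\mu_{\mathbf s}(p)$. The empty intervention is written $\emptyset$.

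Let $\mathsf{An}_{\mathbf S}$ be the set of variables with a directed path to $Y$ that is disjoint from $\mathbf S$. The *territory* $\mathsf T(\mathbf S)$ is the smallest set that contains $Y$ and is closed, within $\mathsf{An}_{\mathbf S}$, under taking children and members of the same c-component. Put
$$\partial\mathbf S=\mathsf{Pa}(\mathsf T(\mathbf S))\setminus\mathsf T(\mathbf S).$$
A set $\mathbf S$ is a POMIS if and only if $\mathbf S=\partial\mathbf S$ [9]. In particular, $\emptyset$ is a POMIS if and only if $\mathsf T(\emptyset)=\mathbf V$.

The *arms* are the interventions on POMISs. In each round the agent plays an arm and observes $\mathbf V$. Let $\Delta_{\mathbf s}$ be the gap between the best mean and $\mu_{\mathbf s}$, and let $N_T(\mathbf s)$ count the plays of $\mathbf s$. The regret is $R_T=\sum_{\mathbf s}\Delta_{\mathbf s}\mathbb E[N_T(\mathbf s)]$. A policy is *uniformly good* if $R_T=o(T^\alpha)$ for every instance and every $\alpha>0$.

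An instance is *regular* if every $p_{\mathbf C}$ has full support and the optimal arm $\mathbf s_*$ is unique. Almost every instance is regular (Lemma 6). An instance $q$ is *confusing* for $p$ if $P^q_{\mathbf s_*}=P^p_{\mathbf s_*}$ and $\mathbf s_*$ is not optimal in $q$. By [19, Th. 1], on a regular instance every uniformly good policy satisfies $\liminf R_T/\ln T\ge C(p,\mathcal G)$, where
$$
C(p,\mathcal G)=\inf_{\eta\ge0}\Big\{\sum_{\mathbf s\ne\mathbf s_*}\eta_{\mathbf s}\Delta_{\mathbf s}\ :\ \sum_{\mathbf s\ne\mathbf s_*}\eta_{\mathbf s}D(P^p_{\mathbf s}\,\|\,P^q_{\mathbf s})\ge1\ \text{ for all confusing }q\Big\}. \tag{1}
$$

**Definition 1.** *A graph* admits bounded regret *if, for some choice of domains, some uniformly good policy has $\sup_TR_T<\infty$ at every instance in a set of positive measure.*

## 3 A Regret Dichotomy

We first identify the instances on which exploration can stop.

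**Definition 2.** *An instance $p$ is* self-certifying *if $\mu_{\mathbf s}(q)<\mu_\emptyset(p)$ for every $q\sim p$ and every nonempty intervention $\mathbf s$.*

Self-certifying instances form an open subset of $\Theta$. Indeed, the complement is a projection of the compact set $\{(p,q):p\sim q,\ \max_{\mathbf s\neq\emptyset}\mu_{\mathbf s}(q)\ge\mu_\emptyset(p)\}$.

**Theorem 1.** *Fix a graph and its domains.*

1. *Every regular instance with $\mathbf s_*\ne\emptyset$ has $C(p,\mathcal G)>0$.*
2. *Almost every instance that is not self-certifying has $C(p,\mathcal G)>0$.*
3. *There is a policy with regret $O(\ln T)$ on every instance and bounded regret on every regular self-certifying instance.*

The proof is in Appendix A. The policy in part 3 is UCB-S of [8], with confidence sets for distributions in place of means.

A nonempty open subset of $\Theta$ has positive measure. Hence the following are equivalent:

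- $\mathcal G$ admits bounded regret.
- For some domains, $C(p,\mathcal G)=0$ on a set of positive measure.
- For some domains, $\mathcal G$ has a self-certifying instance, not necessarily regular.

## 4 Graphical Conditions for Bounded Regret

A variable that can notice an intervention may react to it in a way that observation never reveals. The next definition describes when the graph allows this.

**Definition 3.** *An edge $X\to W$ is* exposed *if $X$ and $W$ lie in the same c-component $\mathbf C$, and every directed path from outside $\mathbf C$ to $X$ contains a parent of $W$ other than $X$.*

**Theorem 2.**

1. *If $\mathcal G$ admits bounded regret, then $\emptyset$ is a POMIS, no edge into $Y$ is exposed, and every $X\ne Y$ has an outgoing edge that is not exposed.*
2. *If $\emptyset$ is a POMIS and no edge is exposed, then $\mathcal G$ admits bounded regret.*

The proof is in Appendix B. All these conditions can be checked in polynomial time.

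**Corollary 3.** *Suppose every variable other than $Y$ has exactly one child. Then $\mathcal G$ admits bounded regret if and only if $\emptyset$ is a POMIS and no parentless variable shares a c-component with its child.*

*Proof.* In such a graph, $X\to W$ is exposed exactly when $W$, $X$ and all ancestors of $X$ lie in one c-component. So some edge is exposed exactly when a parentless variable shares a c-component with its child. Apply Theorem 2. ∎

## 5 Undecidability of Bounded Regret

No effective criterion closes the gap between the two parts of Theorem 2.

**Theorem 4.** *No algorithm decides whether a given causal graph admits bounded regret. This holds even for graphs in which $\emptyset$ is a POMIS, only one c-component has more than one variable, and every directed path has at most nine edges.*

The proof is in Appendix C. To see the idea, suppose several variables notice an intervention and try to undo it. They may need to pass information to one another through observed variables, whose domains limit how much can be sent. If the recipient has not noticed the intervention, the message must also use values that could not have occurred naturally. Self-certification requires every such attempt to fail. This imposes inequalities between sums and products of domain sizes, and these suffice to express arithmetic.

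Coding problems over unspecified alphabets can be undecidable [10]. We do not use that result. Here the domains must be chosen so that communication fails, and we reduce directly from Hilbert's tenth problem.

**Remark 1.** For prescribed domains, the existence of a self-certifying instance is a first-order statement about real numbers, so it is decidable [17]. Theorem 4 therefore implies that no computable function of the graph bounds the smallest domains on which a self-certifying instance exists.

## 6 Examples

Each of the three experimental graphs in [19] has an unconfounded parentless variable, so $\emptyset$ is not a POMIS. On these graphs every regular instance forces logarithmic regret, in agreement with Remark 1 of that paper. The same holds for almost every instance of the bow graph $X\to Y$, $X\leftrightarrow Y$, whose directed edge is exposed.

Now take the binary chain $V_1\to V_2\to V_3\to Y$, with a fair coin $U$ confounding $V_1$, $V_3$ and $Y$. Let
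$$V_1=U,\qquad V_2=V_1,\qquad V_3=V_2,\qquad Y=\mathbb 1\{V_3=U\}.$$
The variable $V_1$ reveals $U$, and varying the input $V_2$ reveals the responses of $V_3$ and $Y$. So every equivalent instance gives mean $1$ to $\emptyset$ and mean $1/2$ to every nonempty intervention. Regret is therefore bounded on a nonempty open set of instances, although the effect of $V_3$ on $Y$ is not identifiable in this graph.

## 7 Conclusion

Apart from a null set, a structural causal bandit can be learned with bounded regret exactly when observation certifies that doing nothing is best. Whether a graph has such instances is easy to decide on trees and undecidable in general. Our results concern the model class of [19], with arbitrary dependence inside each c-component. We leave open the case of pairwise confounders and the complexity of the problem for binary domains.

## References

[1] R. Agrawal, D. Teneketzis, and V. Anantharam. Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space. *IEEE Transactions on Automatic Control*, 1989.

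[2] A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 1997.

[3] A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 2016.

[6] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

[7] F. Lattimore, T. Lattimore, and M. D. Reid. Causal bandits: learning good interventions via causal inference. *NeurIPS*, 2016.

[8] T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. *NeurIPS*, 2014.

[9] S. Lee and E. Bareinboim. Structural causal bandits: where to intervene? *NeurIPS*, 2018.

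[10] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461, 2022.

[11] A. Maiti, V. Nair, and G. Sinha. A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. *UAI*, 2022.

[12] C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.

[13] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[14] V. Nair, V. Patil, and G. Sinha. Budgeted and non-budgeted causal bandits. *AISTATS*, 2021.

[15] J. Robinson. Definability and decision problems in arithmetic. *Journal of Symbolic Logic*, 1949.

[16] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[17] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

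[18] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[19] L. Wei, M. Q. Elahi, M. Ghasemi, and M. Kocaoglu. Approximate allocation matching for structural causal bandits with unobserved confounders. *NeurIPS*, 2023.

[20] J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

# Appendices

## A Proof of the Regret Dichotomy in Theorem 1

### A.1 Supporting Lemmas (Arms)

The first lemma is the domination argument of [9]. We include it for completeness.

**Lemma 5.** *For every intervention $\mathbf s$ on a set $\mathbf S$, the set $\partial\mathbf S$ is a POMIS with territory $\mathsf T(\mathbf S)$, and $\mu_{\mathbf s}(p)$ is a weighted average of the means of the arms on $\partial\mathbf S$. The set $\partial\mathbf S$ is nonempty unless $\mathsf T(\mathbf S)=\mathbf V$.*

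*Proof.* Write $\mathsf T=\mathsf T(\mathbf S)$. Every member of $\mathsf T$ has a directed path to $Y$ inside $\mathsf T$, and every directed path entering $\mathsf T$ meets $\partial\mathbf S$. Thus $\mathsf{An}_{\partial\mathbf S}=\mathsf T$ and $\mathsf T(\partial\mathbf S)=\mathsf T$, so $\partial\mathbf S$ is a POMIS. The last claim follows from Assumption 1.

The variables in $\mathsf{An}_{\mathbf S}\setminus\mathsf T$ have all their parents in $\mathbf S\cup(\mathsf{An}_{\mathbf S}\setminus\mathsf T)$, a set that contains $\partial\mathbf S$. They share no c-component with $\mathsf T$. Under $\mathbf s$, the value of $\partial\mathbf S$ is therefore independent of the responses of $\mathsf T$. This value and these responses determine $Y$, so conditioning on the value gives the average. ∎

In particular, if a self-certifying instance exists, then $\emptyset$ is a POMIS.

**Lemma 6.** *Almost every instance is regular.*

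*Proof.* Means are polynomials on $\Theta$. It suffices to find, for any two distinct arms, one instance on which their means differ.

There is a directed path from some $X$ to $Y$ with two properties. Its other vertices lie in both territories. One arm fixes $X$ at a value $x$, and the other does not fix it at $x$. If the territories coincide, take $X$ where the arms differ. Otherwise take a path to $Y$ inside one territory that starts outside the other, and let $X$ be its last vertex outside the other.

Let the response of $X$ be a constant other than $x$, and let the path carry $\mathbb 1\{X=x\}$ to $Y$. The two means are $1$ and $0$. ∎

### A.2 Main Proof of Theorem 1

If a regular instance has a confusing instance with full support, the corresponding divergences in (1) are finite, and so $C(p,\mathcal G)>0$.

**Part 1.** Let $\mathbf s_*$ fix $X\in\mathbf S_*$ at $x$. Choose a child $W\in\mathsf T(\mathbf S_*)$ of $X$, and let $\mathbf C$ be its c-component. Let $\phi(\lambda)$ be the mean reward under $\mathbf s_*$ given the response tuple $\lambda$ of $\mathbf C$.

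The function $\phi$ depends on the response of $W$. This is clear if $W=Y$. If $W\ne Y$ and it did not, fixing $W$ in addition to $\mathbf s_*$ would preserve the optimal mean. Lemma 5 would then give a second optimal arm, whose territory omits $W$.

Let $g(\lambda)$ replace the response of $W$ in $\lambda$ by one that maximizes $\phi$. Full support gives $\mathbb E[\phi(g(\lambda))]>\mu_{\mathbf s_*}(p)$.

Fix $x'\ne x$, and define $q$ by changing responses only at parent values with $X=x'$. There $W$ responds as $g(\lambda)$ prescribes for $X=x$, and every other child of $X$ responds as it originally did for $X=x$. Then $P^q_{\mathbf s_*}=P^p_{\mathbf s_*}$. The arm obtained from $\mathbf s_*$ by replacing $x$ with $x'$ has mean $\mathbb E[\phi(g(\lambda))]$ in $q$. So $q$ is confusing.

The componentwise mixture $(1-\epsilon)q+\epsilon p$ has full support and preserves the law of all responses at $X=x$. It is confusing for small $\epsilon>0$.

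**Part 2.** By part 1 and Lemma 6, we need only consider regular instances with $\mathbf s_*=\emptyset$. Let $\mathcal U$ be the set of those that satisfy $\mu_{\mathbf s}(q)\le\mu_\emptyset(p)$ for all $\mathbf s$ and all $q\sim p$. One outside $\mathcal U$ has a confusing instance $q\sim p$ by Lemma 5, and mixing $q$ with $p$ gives one with full support.

The set $\mathcal U$ is semialgebraic, so its boundary has measure zero [4]. It remains to show that every interior point $p$ of $\mathcal U$ is self-certifying.

Suppose not. Then there is $q\sim p$ for which some nonempty $\mathbf s$ has $\mu_{\mathbf s}(q)=\mu_\emptyset(p)$. Fix $q$, and call any such $\mathbf s$ a *tie*. We claim that
$$\mu_{\mathbf s}(r)\le\mu_\emptyset(r)\quad\text{if $\mathbf s$ is a tie and $r$ differs from $q$ on only one c-component.}\tag{2}$$
Let $\mathbf C$ be that c-component. Form $p^\epsilon$ and $q^\epsilon$ by mixing $r_{\mathbf C}$, with weight $\epsilon$, into $p_{\mathbf C}$ and $q_{\mathbf C}$. Then $q^\epsilon\sim p^\epsilon$, and $p^\epsilon\in\mathcal U$ for small $\epsilon$. So the affine function $\epsilon\mapsto\mu_{\mathbf s}(q^\epsilon)-\mu_\emptyset(q^\epsilon)$ vanishes at $0$ and is nonpositive for small $\epsilon>0$. It is therefore nonpositive at $1$, which proves (2).

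Let $X$ be the last variable, in a topological order, that is fixed by some tie. Obtain $r$ from $q$ by making the response of $X$ a constant $x$. This does not change the mean of that tie, and $\mu_\emptyset(r)=\mu_{X=x}(q)$. By (2) and $p\in\mathcal U$, the intervention $X=x$ is a tie.

Suppose $X$ has a child $W$ in its own c-component. Obtain $r$ from $q$ by making $X$ a constant $x'\ne x$ and making $W$ equal to a constant $w$ whenever $X=x'$. The mean of $X=x$ is unchanged, so (2) gives $\mu_\emptyset(r)\ge\mu_\emptyset(p)>0$. If $W=Y$, taking $w=0$ is a contradiction. Otherwise $\mu_\emptyset(r)=\mu_{X=x',W=w}(q)$, so some tie fixes $W$, contrary to the choice of $X$.

Hence $X$ has no child in its c-component. The distribution under $X=x$ is then a function of the c-factors: sum $X$ out of its own c-factor, set $X=x$ in the others, and multiply. Thus $\mu_{X=x}(p)=\mu_{X=x}(q)=\mu_\emptyset(p)$. By Lemma 5, $p$ has a second optimal arm, a contradiction.

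**Part 3.** Play each arm once. At each later round $t$, let $\Theta_t$ be the set of instances $q$ such that, for every arm $\mathbf s$, the total variation distance from $P^q_{\mathbf s}$ to the empirical distribution is at most
$$\rho_t(\mathbf s)=\sqrt{2\ln t/N_{t-1}(\mathbf s)}.$$
Play the arm of a pair $(\mathbf s,q)$ that maximizes $\mu_{\mathbf s}(q)$ subject to $q\in\Theta_t$. If $\Theta_t$ is empty, play any arm.

Hoeffding's inequality and a union bound over arms, events and sample sizes give $\mathbb P(p\notin\Theta_t)=O(t^{-3})$. If $p\in\Theta_t$, the arm played satisfies $\Delta_{\mathbf s}\le2\rho_t(\mathbf s)$. If it is suboptimal, then $N_{t-1}(\mathbf s)\le8\ln t/\Delta_{\mathbf s}^2$. This gives regret $O(\ln T)$.

Now let $p$ be regular and self-certifying. Since $P^p_\emptyset$ is strictly positive, $P^q_\emptyset=P^p_\emptyset$ implies $q\sim p$. By compactness there is $\delta>0$ such that $\emptyset$ is the unique optimal arm of every $q$ with $P^q_\emptyset$ within $\delta$ of $P^p_\emptyset$.

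With probability $1-O(t^{-2})$, we have $p\in\Theta_{t'}$ for all $t'\in[t/2,t]$. On this event $N_{t-1}(\emptyset)\ge t/2-O(\ln t)$. For large $t$ this gives $2\rho_t(\emptyset)<\delta$, so the policy plays $\emptyset$. Since $\sum_tt^{-2}<\infty$, the regret is bounded. ∎

## B Proof of the Graphical Conditions in Theorem 2

### B.1 Necessary Conditions

By Lemma 5, $\emptyset$ is a POMIS. The rest extends the argument behind the worst-case bounds of [12] and the edge-removal argument of [5].

Let $X\to W$ be exposed, with c-component $\mathbf C$. Expand the equation of $X$ backwards, stopping at parents of $W$. Only equations of $\mathbf C$ are used. So $W$ can compute the natural value of $X$ from its other parents and the response tuple of $\mathbf C$. In an isolated run this value always equals $X$. Hence the behavior of $W$ on a mismatch can be changed without changing any c-factor.

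If $W=Y$, let $Y=1$ on a mismatch. Then $\mu_{X=x}\ge\mu_\emptyset$. If all edges out of $X$ are exposed, let every child use the natural value in place of $X$. Then $\mu_{X=x}=\mu_\emptyset$. In either case no instance is self-certifying. ∎

### B.2 Sufficient Condition

As in the parity constructions of [9], the reward will compare copies of a coin that reach it by different paths. We add instruments that let observation verify every mechanism.

**The instance.** The value of each $V\ne Y$ consists of a report and some commands.

- The *report* contains one bit and one report for each parent.
- For each child $W\ne Y$ there is a *command* in $\mathbb Z_{|\Omega(W)|+1}$. We identify the nonzero residues with $\Omega(W)$.

The sets of reports are defined in topological order, and the full domains are then defined in reverse order.

Each c-component tosses a fair coin. If the commands addressed to $W\neq Y$ have a nonzero sum, then $W$ takes that value and is called *forced*. Otherwise $W$ reports its c-component's coin and its parents' reports, and issues zero commands.

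The parents of $Y$ thus hold one bit for each directed path of positive length ending at $Y$. Call this bit a *copy* of the coin of the c-component where the path starts. Set $Y=1$ exactly when all copies of each coin agree and the copies of $Y$'s own coin equal that coin. This defines $p$, and $\mu_\emptyset(p)=1$.

**Every parent value can be produced.** Let $W\in\mathbf C$ and $\mathbf a\in\Omega(\mathsf{Pa}(W))$. We find inputs for which an isolated run of $\mathbf C$ has $\mathsf{Pa}(W)=\mathbf a$ with probability one.

Split the proper ancestors of $W$ outside $\mathsf{Pa}(W)$ into two sets. The set $\mathbf J$ contains those that lie outside $\mathbf C$, or are reachable from outside $\mathbf C$ by a directed path disjoint from $\mathsf{Pa}(W)$. The set $\mathbf K\subseteq\mathbf C$ contains the rest.

All parents of $\mathbf K$ lie in $\mathbf K\cup\mathsf{Pa}(W)$. Commands do not depend on coins, so the target $\mathbf a$ determines the commands issued by $\mathbf K$. Since no edge is exposed, every variable in $\mathbf C\cap(\mathbf J\cup\mathsf{Pa}(W))$ has a parent in $\mathbf J$.

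Process the variables $X\in\mathbf C\cap(\mathbf J\cup\mathsf{Pa}(W))$ in reverse topological order. If $X\in\mathsf{Pa}(W)$, its target value is given by $\mathbf a$. Otherwise choose a target that contains the commands already assigned to it. Then assign the commands from its parents in $\mathbf J$ so that the total addressed to $X$ is the target.

Finally, give the inputs values that agree with $\mathbf a$ and with the assigned commands. By induction in topological order, every processed variable takes its target value.

Now let $q\sim p$. The same inputs produce $\mathsf{Pa}(W)=\mathbf a$ almost surely under $q$. Hence the response of $W$ at each fixed $\mathbf a$ has the same law under $q$ as under $p$. So each $W\ne Y$ obeys its rule under $q$, except that its coin bit may depend on its parents. For each fixed parent value that does not force $W$, this bit is fair.

**Every intervention is harmful.** Apply a nonempty intervention on $\mathbf S$ in $q$. The forced variables and their values are deterministic, so we may add them to the intervention. We have $Y\in\mathsf{An}_{\mathbf S}\ne\mathbf V=\mathsf T(\emptyset)$. Therefore some $W\in\mathsf{An}_{\mathbf S}$ has a child, or a member of its c-component $\mathbf C$, outside $\mathsf{An}_{\mathbf S}$. In either case some directed path from $\mathbf C$ to $Y$ meets $\mathbf S$. The copy of the coin of $\mathbf C$ delivered by this path is a constant.

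Let $W_0$ be the first variable of $\mathbf C\cap\mathsf{An}_{\mathbf S}$. Its parents' values are independent of the responses of $\mathbf C$. If $W_0\ne Y$, its coin bit is therefore fair and reaches $Y$ along a path that avoids $\mathbf S$. It differs from the constant copy with probability $1/2$, and then $Y=0$. If $W_0=Y$, then $Y=1$ has probability at most $1/2$ at each fixed parent value.

In both cases the mean is at most $1/2$, so $p$ is self-certifying. ∎

## C Proof of Undecidability in Theorem 4

### C.1 Supporting Lemma (Arithmetic)

A *size system* has unknowns ranging over the integers at least $2$. Each unknown is *early* or *late*, and one early unknown $h$ is distinguished. Below, $e$ denotes a nonempty product of distinct early unknowns, and $l$ denotes a nonempty product of distinct late unknowns. The constraints have two forms:
$$e<l,\tag{3}$$
$$l<e+2h,\qquad\text{where the unknown $h$ does not occur in $e$}.\tag{4}$$
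A solution is *tight* if $h=3$ and every constraint (4) satisfies $4\le e\le l\le e+3$.

**Lemma 7.** *From a polynomial equation with integer coefficients one can compute a size system with two properties. If the system has a solution, then the equation has a solution in integers at least $2$. If the equation has such a solution, then the system has a tight solution.*

*Proof.* We express further relations, using fresh unknowns each time. In each step the constraints imply the relation. Conversely, if the relation holds and $h=3$, the stated values satisfy the constraints tightly.

*A large early unknown $w$ for $l$.* Take late $c_1,c_2,c_3$, and impose
$$h<c_1,\qquad lc_1c_2c_3<w+2h.$$
Then $w>4lh-2h\ge2lh$. Tight values are $c_1=4$, $c_2=c_3=2$ and $w=16l$.

*The relation $e\le l$.* Take a large $w$ for $l$ and a late $a$, and impose
$$a<w+2h,\qquad ew<la.$$
Then $ew<lw+2lh<(l+1)w$. A tight value is $a=w+1$.

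*The relation $e=l$, where $h$ does not occur in $e$.* Take a large $w$ for $l$ and a late $a$, and impose
$$e\le l,\qquad w\le a,\qquad la<ew+2h.$$
Then $lw\le la<(e+1)w$, so $l\le e$. A tight value is $a=w$.

*The relation $l=e+1$, where $h$ does not occur in $e$.* Take an early $g$ and a late $k$, and impose
$$h\le k,\qquad g=k,\qquad e<l,\qquad lk<eg+2h.$$
Then $0<(l-e)k<2k$. Tight values are $g=k=3$.

Equality provides any number of early and late copies of an unknown other than $h$. So we can express $z=xy$ and $y=x+1$ on the integers at least $2$. Addition follows from Julia Robinson's identity [15]: for $z\neq0$,
$$x+y=z\iff(xz+1)(yz+1)=z^2(xy+1)+1.$$
The constant $2$ is defined by $t+t=t\cdot t$. Any polynomial equation can be rewritten as an equality of two nonzero polynomials with positive even coefficients. Each side is built from the unknowns and $2$ by sums and products. ∎

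### C.2 The Graph of a Size System

The graph has one *early* or *late* variable for each unknown, whose domain size will be the value of that unknown. We write $h$ also for the variable of the unknown $h$.

The constraints give *tests*, numbered $1,\dots,n$. Test $j$ has a *channel* $\mathbf A_j$ and an *output* $\mathbf B_j$. A test of type II also has a *message* $\mathbf Z_j$.

- A constraint (3) gives a test of type I. Its channel consists of the variables of $e$, and its output consists of those of $l$.
- A constraint (4) gives two new variables $B,B'$ and two tests of type II. The *first* has the variables of $e$ as message, those of $l$ as channel, and output $\{B\}$. The *second* has message $\{h\}$, channel $\{B\}$ and output $\{B'\}$.

Write $a_j=|\Omega(\mathbf A_j)|$, $b_j=|\Omega(\mathbf B_j)|$ and $z_j=|\Omega(\mathbf Z_j)|$. The following table lists all variables and their basic parents.

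| Variable | Basic parents | Confounded |
|---|---|---|
| $R$ and the *triggers* $X_1,\dots,X_n$ | none | yes |
| $N,\ N'$ | $R$ | no |
| the *alarm* $K_j$, for $1\le j\le n$ | $R,\ X_j$ | no |
| each early variable | $N,\ N'$ | yes |
| $M$ | $N$ and all alarms | yes |
| each late variable | $M$ and all early variables | yes |
| the output of a type II test $j$ | $\mathbf A_j,\ \mathbf W_j,\ K_j$ | yes |
| $O_j$, for $1\le j\le n$ | $\mathbf B_j$ | no |
| $O_0$ | $R$ and all core variables | no |
| $F_j$, for $0\le j\le n$ | $N,\ N',\ O_j$ | yes |
| $H$ | $F_0,\dots,F_n$ | no |
| $Y$ | $H$ | yes |

The *core* variables are those in rows two to seven. In a type II test, all channel variables have the same basic parents, and these include $\mathbf Z_j$. The set $\mathbf W_j$ consists of the remaining ones. For a second test, $h$ is indeed a parent of $B$, because $h$ does not occur in $e$.

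We also add edges from each trigger $X_j$ to:

- every variable in $\mathbf A_j$, and every $F_k$ with $k\ne j$;
- every variable in $\mathbf B_j$, if test $j$ has type I;
- the variable $M$, if test $j$ has type II.

The confounded variables form one c-component $\mathbf C$, and all other c-components are singletons. Every variable is an ancestor of $Y$. Every unconfounded variable has a parent in $\mathbf C$, so $\emptyset$ is a POMIS. All edges go forward in the ten layers
$$\{R,X_j\},\ \{N,N',K_j\},\ \{\text{early},M\},\ \{\text{late}\},\ \{B\},\ \{B'\},\ \{O_j\},\ \{F_j\},\ \{H\},\ \{Y\}.$$

### C.3 Supporting Lemmas (Domain Sizes)

The first lemma shows that a large channel allows an intervention to be undone.

**Lemma 8.** *If the graph has a self-certifying instance, then $a_j<b_j$ for every type I test, and $a_j<z_j+\min(z_j,b_j)$ for every type II test.*

*Proof.* Suppose test $j$ violates its inequality. Given any $p$ and any value $x$, we construct $q\sim p$ with $\mu_{X_j=x}(q)=\mu_\emptyset(p)$. Only $p_{\mathbf C}$ is changed.

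**The shadow run.** The confounder of $q$ consists of a response tuple $\lambda\sim p_{\mathbf C}$, together with independent copies of the responses of all alarms and of all $O_k$ with $k\ne j$. The *shadow run* is the observational run of $p$ with these copies in place of the original responses. All other responses are shared with the actual run.

Write $\hat V$ for the shadow value of $V$. Given $\lambda$, the shadow run has the same law as the observational run. Moreover:

- the shadow triggers and alarms are functions of the confounder;
- $\hat M$ is a function of the confounder and $N$;
- the shadow core variables, and $\hat F_k$ for $k\ne j$, are functions of the confounder, $N$ and $N'$.

**The new responses.** A child of $X_j$ in $\mathbf C$ is *triggered* when $X_j\ne\hat X_j$. All variables of $\mathbf C$ follow $\lambda$, with the exceptions below. First, a triggered $F_k$ outputs $\hat F_k$.

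Suppose test $j$ has type I, so $a_j\ge b_j$. Fix an injection $\Omega(\mathbf B_j)\to\Omega(\mathbf A_j)$. The channel variables see $N$ and $N'$. When triggered, they jointly output the image of $\hat{\mathbf B}_j$. The output variables are triggered at the same time and see the whole channel. They invert the injection.

Suppose test $j$ has type II, so $a_j\ge z_j+\min(z_j,b_j)$. When triggered, $M$ outputs $\hat M$. The channel variables and the output variable all see $\mathbf W_j$ and the confounder. Each can therefore compute two sets.

- $\mathcal R$ is the set of values of the channel under $\lambda$ as $\mathbf Z_j$ varies, with $\mathbf W_j$ as observed and the triggers at their shadow values.
- $\mathcal S$ is the set of values of the output, when both channel and output follow $\lambda$, as $\mathbf Z_j$ varies. Here $\mathbf W_j\cap\mathbf C$ is as observed, and the triggers and alarms are at their shadow values.

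We have $|\mathcal R|\le z_j$ and $|\mathcal S|\le\min(z_j,b_j)$. So there is an injection $\mathcal S\to\Omega(\mathbf A_j)\setminus\mathcal R$. Fix one for each pair of sets.

When triggered, the channel takes the element of $\mathcal S$ given by the observed $\mathbf Z_j$ and outputs its image. The output variable is not a child of $X_j$. It inverts the injection whenever the channel's value lies in the image, and follows $\lambda$ otherwise.

**Equivalence.** In an isolated run of $\mathbf C$ no variable is triggered. For type II, the channel's value then lies in $\mathcal R$. So no exception applies, and $q\sim p$.

**The effect of $X_j=x$.** If $\hat X_j=x$, no exception applies and the run is the observational run of $p$.

If $\hat X_j\ne x$, we claim that $\mathbf B_j=\hat{\mathbf B}_j$. For type I this is immediate. For type II, the early variables and $M$ take their shadow values. In a second test the late variables do too, since they are not children of $X_j$. Thus $\mathbf Z_j$ and $\mathbf W_j\cap\mathbf C$ take their shadow values, and the transmitted element is $\hat{\mathbf B}_j$.

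It follows that $O_j=\hat O_j$. Since $F_j$ is not a child of $X_j$, also $F_j=\hat F_j$. Every other $F_k$ is triggered and equals $\hat F_k$. Hence $H=\hat H$ and $Y=\hat Y$.

The event $\hat X_j=x$ is determined by $\lambda$. Conditioning on $\lambda$ gives $\mu_{X_j=x}(q)=\mu_\emptyset(p)$. ∎

The second lemma is a near converse.

**Lemma 9.** *Fix the domains of the early variables, the late variables and the type II outputs. Suppose $a_j<b_j$ for every type I test, and*
$$0\le\sigma_j:=a_j-z_j\le\min(z_j-1,\ b_j-2)$$
*for every type II test. Then the other domains can be chosen so that a self-certifying instance exists.*

*Proof.* Number every domain, and every joint domain of a message, channel or output, by consecutive integers from $0$. Give $N$, $N'$ and $M$ a common domain of size at least every $b_j$ and $z_j$. Triggers and alarms are binary.

**The instance $p$.** The confounder is a uniform triple $(i,\tau,u)$. It consists of a *mode* $i\in\{0,\dots,n\}$, a bit $\tau$ and a vector $u\in\{0,1\}^n$. The variables outside the core obey these rules.

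- $R=(i,\tau,u)$ and $X_j=u_j$.
- $O_j$ is the joint value of its parents.
- $F_j\in\{0,1,\bot\}$ equals $\tau$ if it *accepts*, and $\bot$ otherwise.
- $H$ is the common value of the $F_j$ if they agree, and $\bot$ otherwise.
- $Y=\mathbb 1\{H=\tau\}$.

Every core variable knows $(i,\tau,u)$, through the confounder or through $R$. In mode $0$, every core variable equals $\tau$. Each $F_k$ then accepts exactly when $O_k$ has its observational value, which is a function of the confounder.

In mode $j\ge1$, we set $K_j=\mathbb 1\{X_j\ne u_j\}$, and every $F_k$ with $k\ne j$ accepts. The remaining core variables equal $0$ unless specified below.

- *Type I.* The variable $N$ is uniform on $\{0,\dots,b_j-1\}$. Set $M=N$ if $K_j=0$, and $M=0$ otherwise. Set $\mathbf B_j=M\bmod b_j$. The variable $F_j$ accepts exactly when $O_j=N$.
- *Type II.* The variable $N'$ is uniform on $\{0,\dots,z_j-1\}$. Set $M=N$, $\mathbf Z_j=N'\bmod z_j$ and $\mathbf A_j=\mathbf Z_j$. Set $\mathbf B_j=\min(\mathbf A_j,\sigma_j)$ if $K_j=0$, and $\mathbf B_j=\sigma_j+1$ otherwise. The variable $F_j$ accepts exactly when $O_j=\min(N',\sigma_j)$.

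Without intervention every $F_j$ accepts, so $\mu_\emptyset(p)=1$.

**Equivalent instances.** Let $q\sim p$. The unconfounded variables have the conditional distributions specified above. A response tuple $\lambda\sim q_{\mathbf C}$ determines the natural value $(i,\tau,u)$ of $R$, which is uniform. Under $p$, this value and the inputs determine an isolated run. Equality of the c-factors therefore gives:

$(*)$ For every $\lambda$ in the support of $q_{\mathbf C}$ and all inputs, the isolated run follows the rules of $p$ for the triple $(i,\tau,u)$.

The parents of the early variables, $M$, the $F_k$ and $Y$ are all inputs or triggers. By $(*)$, each of these variables follows its rule whenever its trigger parents agree with $u$.

We show that every nonempty intervention $\mathbf s$ gives $Y=0$ with positive probability in $q$.

**Case 1: $\mathbf S$ contains a variable that is not a trigger.** Condition on mode $0$ and on a vector $u$ that agrees with $\mathbf s$ on the triggers in $\mathbf S$. Choose $V\in\mathbf S$ from the first of these groups that meets $\mathbf S$: the variable $H$; the $F_k$; the $O_k$; the core together with $R$.

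The observational value of $V$ changes with $\tau$. Condition on a $\tau$ for which it differs from the imposed value. If $V$ is $R$ or a core variable, then $O_0$ records the difference and $F_0=\bot$. If $V=O_k$, then $F_k=\bot$. In these cases, and also if $V=F_k$ or $V=H$, we get $H\ne\tau$. So $Y=0$.

**Case 2: $\mathbf S$ contains only triggers.** Choose $X_j\in\mathbf S$. Condition on a tuple $\lambda$ in the support that has mode $j$, and whose $u$ disagrees with $\mathbf s$ at $X_j$ only. Then $K_j=1$, and $F_j$ follows its rule. It suffices to show that $F_j$ rejects with positive probability.

*Type I.* The variable $M$ and the early variables outside the channel follow their rules, so they equal $0$. With $\lambda$ fixed, the output is therefore a function of the channel's value. It takes at most $a_j<b_j$ values, so it differs from $N$ with positive probability.

*Type II.* The variable $M$ may break its rule. Its parents are constant, however, so it takes a constant value $m$.

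For $\alpha<z_j$, consider an isolated run under $\lambda$ with $N=m$, $N'=\alpha$, and the alarms as in the intervened run. By $(*)$, it gives
$$M=m,\qquad\mathbf A_j=\alpha,\qquad\mathbf W_j=\mathbf w,\qquad\mathbf B_j=\sigma_j+1,$$
where $\mathbf w$ does not depend on $\alpha$.

Compare it with the intervened run in which $N'=\alpha$. The early variables follow their rules in both runs, and these rules ignore $N$. So the two runs agree on the early variables, on $M$ and on the alarms. In a second test they also agree on the late variables, whose parents have the same values. Hence $\mathbf W_j=\mathbf w$ in the intervened run, for every value of $N'$.

The output variable is not a child of $X_j$. Its parents outside the channel thus have the same fixed values in all these runs. It consequently equals $\sigma_j+1$ whenever the channel's value is less than $z_j$. The other $\sigma_j$ channel values produce at most $\sigma_j$ outputs. But $\min(N',\sigma_j)$ takes all $\sigma_j+1$ values $0,\dots,\sigma_j$. So $F_j$ rejects with positive probability.

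In both cases $\mu_{\mathbf s}(q)<1=\mu_\emptyset(p)$. ∎

### C.4 Main Proof of Theorem 4

It is undecidable whether a polynomial equation with integer coefficients has a solution in nonnegative integers [13]. By shifting the unknowns, the same holds for integers at least $2$. Given an equation, compute the size system of Lemma 7 and the graph of Section C.2. This graph has the properties stated in the theorem.

Suppose the graph admits bounded regret. By Theorem 1, it has a self-certifying instance for some domains. Give each unknown the domain size of its variable. Lemma 8 shows that every constraint (3) holds. For a constraint (4), its two tests give
$$l<e+|\Omega(B)|,\qquad|\Omega(B)|<2h.$$
So the size system has a solution, and hence so does the equation.

Conversely, suppose the equation has a solution. Use a tight solution of the size system as the domain sizes. For each constraint (4), put $|\Omega(B)|=5$ and $|\Omega(B')|=4$. Then:

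- every type I test has $a_j<b_j$;
- every first test has $0\le\sigma_j\le3$, $z_j\ge4$ and $b_j=5$;
- every second test has $\sigma_j=2$, $z_j=3$ and $b_j=4$.

Lemma 9 gives a self-certifying instance, so the graph admits bounded regret by Theorem 1.

Thus the graph admits bounded regret if and only if the equation has a solution. ∎
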